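# The Read–Write Mismatch of Diffusion Networks: Why an Input Bottleneck Can Improve Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion Transformer reads its input through a linear patch embedding and writes its prediction through a linear output layer. Existing theory bounds the denoising error that these maps cause. We determine their effect on the generated distribution. For image prediction, the effect depends on whether the network can write every direction that it reads. If it can, the loss-minimizing network generates exactly the law of its own reconstructions, and denoising error bounds squared Wasserstein error. This condition is also necessary for the bound to hold for all data. A network that reads more than it writes is driven to the fixed points of an alternating projection. For low-dimensional data, its output law is then generically purely atomic, however small its denoising error. We also prove that an input bottleneck can be necessary for generation. For an explicit image distribution with all layers trained, every near-minimizer without a bottleneck has generation error bounded away from zero, although its excess loss per patch vanishes. Every near-minimizer with a bottleneck has vanishing generation error. Finally, we compute the Gaussian noise that noise prediction, velocity prediction, and EDM preconditioning leave in their samples.

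## 1 Introduction

When does a network that denoises well also generate well? JiT shows that image prediction tolerates narrow patch embeddings that ruin noise prediction, and that narrowing the embedding can even improve samples (Li & He, 2025). Kang et al. (2026) explain the first observation at the level of denoising: a rank-$r$ input bottleneck forces a noise predictor to incur error $\sigma^2(d-r)$. They leave open how such errors pass through the sampler. No comparison of optimal denoising risks can explain the second observation, because discarding input never lowers that risk.

Other analyses of input and output rank also establish error floors for denoising (Zheng et al., 2025; Kim, 2026; Chen & Zhou, 2026). Standard sampling guarantees require a denoiser close to the Bayes denoiser in total weighted error (Chen et al., 2023; Benton et al., 2024), which a rank constraint typically prevents. What does a rank-constrained network generate? Which constraints are harmless, and can one constraint repair another? Appendix B discusses related results.

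We answer these questions by comparing the subspace that a network *reads* with the subspace that it *writes*. During training, every read direction contains signal and noise. During sampling, the network itself must supply the signal, so a direction that it cannot write contains only noise. If the network reads that direction, it takes the missing signal as evidence about the image and adjusts the rest of the sample to agree. We call this a *read–write mismatch*. It leads to three main results.

1. **Denoising error controls generation exactly when the network writes everything it reads.** Theorem 1 proves both directions and identifies the generated law. Corollary 2 gives the optimal generation error at every width. Theorem 3 covers finitely many steps and imperfect training.

2. **A mismatch collapses the generated distribution.** Theorem 4 confines the sampler's limits to a set that depends on the data only through their support. For a network that reads its whole input, this holds for every bounded data distribution and every level of sampler stochasticity. For low-dimensional data, the set is generically finite or countable (Corollary 5).

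3. **An input bottleneck can be necessary for generation.** Theorem 6 compares two nested classes of the same width, trained end to end with the same loss. The larger class generates only one component of the data, whose probability may tend to zero. The bottlenecked class has vanishing Wasserstein error per patch.

Theorem 7 treats the other prediction targets. Its formulas reproduce the ordering, including the ties, of the fixed parameterizations tested by Kang et al.

## 2 Problem setup

Let $X\in\mathbb R^d$ be a bounded random image with law $\mu$ and support $S$. Write $Y_\sigma=X+\sigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_d)$ is independent of $X$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\mathcal W_2$ for the Wasserstein distance.

**Networks.** An image has $M$ patches of dimension $d_p$. An image predictor of width $d_h$ and embedding rank at most $r_p\le d_h$ has the form

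$$[D_\sigma(y)]_m=b+H\,h_{\sigma,m}(Ay_1,\dots,Ay_M),\qquad A\in\mathbb R^{r_p\times d_p},\quad H\in\mathbb R^{d_p\times d_h}.\tag{1}$$

The parameters $A,H,b$ are shared across patches and noise levels. As in Kang et al., the body $h$ is unrestricted. The *read space* is $R=\operatorname{row}(A)^M$, and the *write space* is $W=(b+\operatorname{col}H)^M$.

More generally, let $R$ be a linear subspace of $\mathbb R^d$, and let $W$ be an affine subspace with direction $W_0\ne\{0\}$. Let $P$, $\Pi$, and $Q$ be the orthogonal projections onto $R$, $W$, and $W_0^\perp$, respectively. The class $\mathcal F(R,W)$ consists of denoisers that depend only on $Py$ and take values in $W$. Its risk minimizer at every noise level is

$$D^*_\sigma(y)=\Pi\,\mathbb E[X\mid PY_\sigma=Py].\tag{2}$$

Indeed, by Pythagoras, any other member has additional risk $\mathbb E|D_\sigma(Y_\sigma)-D_\sigma^*(Y_\sigma)|^2$. We use the version of (2) given by Bayes' formula, which is smooth, bounded, and Lipschitz in $y$. The architecture is **matched** if $R\subseteq W_0$, or equivalently $QP=0$.

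**Continuous samplers.** Put $\sigma_s=\sigma_0e^{-s}$. For $\eta\ge0$ and $\kappa=1+\eta$, the standard family of samplers (Song et al., 2021; Karras et al., 2022) is

$$d\widehat Y_s=\kappa\{D_{\sigma_s}(\widehat Y_s)-\widehat Y_s\}\,ds+\sqrt{2\eta}\,\sigma_s\,dB_s,\qquad \widehat Y_0\sim\mathcal N(0,\sigma_0^2I).\tag{3}$$

The choice $\eta=0$ gives the probability-flow ODE, and $\eta=1$ gives the reverse SDE.

**Discrete sampler.** For finite-step results we use DDPM (Ho et al., 2020) at inverse noise variances $\gamma_k=k\Delta$, ending at $\Gamma=N\Delta$:

$$T_0=0,\qquad T_{k+1}=T_k+\Delta D_k(T_k/\gamma_k)+\sqrt\Delta\,\xi_k,\qquad \widehat X=T_N/\Gamma.\tag{4}$$

The $\xi_k$ are independent standard Gaussians. The index $k$ in $D_k$ and $Y_k$ stands for $\sigma=\gamma_k^{-1/2}$, and $D_0$ is a constant. The likelihood-weighted training loss and its associated norm are

$$L(D)=\Delta\sum_{k<N}\mathbb E|D_k(Y_k)-X|^2,\qquad \|F\|_\Delta^2=\Delta\sum_{k<N}\mathbb E|F_k(Y_k)|^2.$$

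## 3 Theory

### 3.1 Matched networks generate their own reconstructions

> *Denoising error bounds generation error for all data if and only if the architecture is matched.*

As $\sigma\to0$, the prediction $D_\sigma^*(Y_\sigma)$ approaches the reconstruction $X^\circ=\Pi\,\mathbb E[X\mid PX]$. Its risk approaches $\ell=\mathbb E|X^\circ-X|^2$. Does the sampler produce the law of $X^\circ$?

**Theorem 1 (Read–write criterion).** Run (3) with $D^*$ and any $\eta\ge0$.

(a) If the architecture is matched, then $\widehat Y_s$ converges in probability for every $\mu$, and its limit satisfies

$$\operatorname{TV}\big(\operatorname{law}\widehat Y_\infty,\operatorname{law}X^\circ\big)\le\frac{\|PX\|_2}{2\sigma_0}.$$

As $\sigma_0\to\infty$, the generation error $\mathcal W_2^2(\operatorname{law}\widehat Y_\infty,\mu)$ tends to $\mathcal W_2^2(\operatorname{law}X^\circ,\mu)\le\ell$.

(b) If it is not matched, then for every $\delta>0$ there is a uniform law on a segment, with $\ell\le\delta$ and total variance at least $1/3$, for which $\widehat Y_s$ converges in $L^2$ to a single deterministic point.

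In a matched network, the read coordinates follow an exact diffusion sampler for $PX$, and the other coordinates are decoded from them. No closeness to the Bayes denoiser of $X$ is needed. This determines the width required for generation.

**Corollary 2 (Width and embedding rank required for generation).** Let $\bar\mu$ be the law of a patch at a uniformly random position, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_p}$.

(a) For any network (1), any limit law of the sampler has squared Wasserstein error at least $M\sum_{j>d_h}\lambda_j$. The minimizer (2) attains this value as $\sigma_0\to\infty$ when $b$ is the mean patch and $\operatorname{row}A=\operatorname{col}H$ is a leading eigenspace of dimension $\min(d_h,d_p)$.

(b) Suppose $H$ has rank $d_p$ and $\bar\mu$ is carried by a set of Hausdorff dimension less than $r_p$. Then, for almost every $A$, the generation error of (2) tends to zero as $\sigma_0\to\infty$.

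Low intrinsic dimension therefore permits a narrow embedding. A narrow output layer requires a concentrated spectrum.

The guarantee is stable under discretization and training error.

**Theorem 3 (Finite steps and imperfect training).** Let $D$ depend only on $Py$, and put $e^2=\|PD-\mathbb E[PX\mid PY]\|_\Delta^2$. There is a random vector $\widetilde X$, coupled with $X$, such that the output of (4) satisfies

$$\operatorname{TV}(\operatorname{law}\widehat X,\operatorname{law}\widetilde X)\le\tfrac12\sqrt{e^2+\Delta\operatorname{tr}\operatorname{Cov}X},\qquad \mathbb E|\widetilde X-X|^2\le\frac{L(D)+d}{\Gamma}.$$

If $D$ belongs to a matched class, then $e^2\le L(D)-L(D^*)$.

Here $L(D)/\Gamma$ is the average denoising risk over the grid.

### 3.2 A read–write mismatch collapses the generated distribution

> *A mismatched sampler can settle only at a fixed point of an alternating projection.*

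At low noise, $D^*$ finds the image closest to its input in the read coordinates and projects that image onto $W$. The fixed points of this operation form the set

$$\mathcal C=\Big\{\Pi x:\ x\in S,\ \ |P(x-\Pi x)|=\min_{x'\in S}|P(x'-\Pi x)|\Big\}.$$

For a matched architecture, $P(x-\Pi x)=0$, so $\mathcal C$ is all of $\Pi S$. Under a mismatch, membership imposes one equation for each tangent direction of $S$.

We assume that the written displacement between two images correlates positively with their read displacement.

**Assumption 1 (Monotone read–write map).** There is $c_0>0$ such that

$$\langle P(x-x'),\Pi x-\Pi x'\rangle\ge c_0|\Pi x-\Pi x'|^2\qquad\text{for all }x,x'\in S.$$

If $W_0\subseteq R$, this holds for every $\mu$ with $c_0=1$. For arbitrary $R$ and $W$, including those of equal dimension, it holds whenever $\inf|Pu|>\sup|Qu|$ over the unit secants $u$ of $S$. This follows from $\langle Pu,(I-Q)u\rangle\ge|Pu|(|Pu|-|Qu|)$.

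**Theorem 4 (Limits of the sampler).** Run (3) with $D^*$, any $\eta\ge0$, and any $\sigma_0>0$.

(a) If $W_0\subseteq R$, then for every $\mu$ the path $\widehat Y$ is almost surely bounded and all its limit points lie in $\mathcal C$.

(b) Let $R$ and $W$ be arbitrary, and suppose Assumption 1 holds. Almost every convergent path has its limit in $\mathcal C$. Any limit in probability also lies in $\mathcal C$ almost surely.

The theorem requires no smoothness of $S$ and no density for $\mu$. The main difficulty is that the sampler might stall between several equally close images and output their average. We exclude this by bounding how much the sampling flow can expand volume.

**Corollary 5 (Collapse on low-dimensional data).**

(a) Let $R=\mathbb R^d$ and $0<w<d$, and suppose $S$ has Hausdorff dimension less than $d-w$. For almost every affine subspace $W$ of dimension $w$, the sampler converges almost surely and its limit law is purely atomic.

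(b) Let $S$ be a compact $C^2$ submanifold without boundary, and suppose $QP$ is injective on each tangent space. For almost every translate of $W$, the set $\mathcal C$ is finite.

(c) Let $R=\mathbb R^d$, and let $S$ be a compact connected real-analytic submanifold without boundary, of dimension $k\ge1$. For every $W$ such that $\operatorname{dist}(\cdot,W)$ is nonconstant on $S$, the set $\mathcal C$ has dimension at most $k-1$.

For example, let $X=(\cos\theta,\sin\theta,a\cos2\theta)$ with $\theta$ uniform and $0<a<1$. Let $W$ be its principal plane $\{x_3=0\}$. With $R=\mathbb R^3$, the risk of $D^*$ is within $a^2/2$ of the Bayes risk at every noise level. Points of $\mathcal C$ must come from critical points of $\cos^22\theta$. The sampler therefore outputs **at most eight points, for every such $a$**. With the bottleneck $R=W$, it generates the uniform law on the circle.

### 3.3 An input bottleneck can be necessary for generation

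> *Training can create a mismatch, and lowering the embedding rank can prevent it.*

The preceding results fix $R$ and $W$, and the collapse occurs as the noise tends to zero. Does the effect survive when every layer is trained and sampling stops at a moderate noise level?

Let $M$ be even, $\tau=M^{-1/8}$, and $1/M\le\pi\le1/2$. Each patch has three channels $(U_m,Z_m,V_m)$. The channel $Z_m=(-1)^m$ is a fixed pattern, which the network must write but has no need to read. An unobserved label $J$ selects one of two image types. Given $J$, all random coordinates are independent, with the following laws.

| Type | Probability | Intensity $U_m$ | Grain $V_m$ |
|---|---|---|---|
| Drawing ($J=0$) | $\pi$ | uniform on $\{-1,1\}$ | $0$ |
| Photograph ($J=1$) | $1-\pi$ | uniform on $[-\sqrt3,\sqrt3]$ | uniform on $\{-\sqrt\tau,\sqrt\tau\}$ |

Let $\mathcal F_r$ contain all networks (1) with $d_h=2$ and $r_p=r$, where $A,H,b,h$ are all free. Thus $\mathcal F_2$ is the ordinary architecture of width two, and $\mathcal F_1\subset\mathcal F_2$ has a bottleneck embedding.

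Use (4) with $\Gamma=\log M$ and $\Delta=o(1/M)$. Clip its output to $[-2,2]^{3M}$, and let $\operatorname{err}(D)$ be the squared Wasserstein distance to $\mu$, divided by $M$.

**Theorem 6 (A bottleneck improves generation).** For $r=1,2$, let $D^{(r)}\in\mathcal F_r$ be any networks with $L(D^{(r)})\le\inf_{\mathcal F_r}L+o(\pi)$ as $M\to\infty$.

(a) The class $\mathcal F_2$ has a minimizer whose risk per patch is within $M^{-1/8}$ of the Bayes risk at every noise level. Nevertheless, the unclipped output of $D^{(2)}$ is within $o(1)$ in total variation of a random *drawing* plus $\mathcal N(0,I/\Gamma)$ noise, and

$$\operatorname{err}(D^{(2)})=(1-\pi)(2-\sqrt3)+o(1).$$

(b) With the bottleneck,

$$\operatorname{err}(D^{(1)})=o(1).$$

The grain is too faint to earn an output direction. It does earn an input direction, because pooling it over patches reveals the image type before the intensities do. During sampling, the network finds no grain and commits to a drawing. With a bottleneck, the only input direction goes to the intensities, and the false evidence is not read. At $\pi=1/M$, a component of vanishing probability accounts for almost all samples of the better denoiser.

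### 3.4 Other prediction targets leave noise in the sample

> *The skip coefficient fixes the amount of Gaussian noise left in the unread directions, whatever the network learns.*

After conversion to a clean-image estimate, each parameterization of Kang et al. has the form $D_\sigma(y)=c(\sigma)y+f_\sigma(Py)$. Assume that $c$ is continuous and that $f$ is continuous and Lipschitz in its input, locally uniformly in $\sigma>0$. We do not assume that $f$ minimizes a loss.

**Theorem 7 (Noise left by the sampler).** Let $r=\dim R$. The solution of (3) is the sum of an $\mathcal N(0,\rho_s^2(I-P))$ vector and an independent vector, where

$$\rho_s^2=\sigma_0^2E(\sigma_s,\sigma_0)+2\eta\int_{\sigma_s}^{\sigma_0}t\,E(\sigma_s,t)\,dt,\qquad E(\sigma,t)=\exp\Big(-2\kappa\int_\sigma^t\frac{1-c(u)}u\,du\Big).$$

Consequently, with eigenvalues in decreasing order,

$$\mathcal W_2^2(\operatorname{law}\widehat Y_s,\mu)\ge\sum_{j=1}^{d-r}\Big(\rho_s-\sqrt{\lambda_j(\operatorname{Cov}X)}\Big)_+^2.$$

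Table 1 gives the limit of $\rho_s$ as $s\to\infty$ and then $\sigma_0\to\infty$.

EDM's discarded-noise floor for denoising vanishes at both ends of the noise range. Its samples nevertheless retain noise of standard deviation $\sigma_{\rm data}$ in every unread direction, for every $\eta$.

## 4 Comparison with reported experiments

We ran no new experiments. The measurements below come from the cited papers.

**The remaining noise orders the prediction targets.** Kang et al. use an ODE sampler and $\sigma_{\rm data}=0.5$. At $\eta=0$, the four rows of Table 1 have noise levels $0$, $0.5$, $1$, and $\infty$. This agrees with the measured order and with both ties. The comparison is qualitative, since their implementation uses finitely many steps and endpoint clamps.

**Table 1.** Noise left in the unread directions, and FID reported by Kang et al. (2026).

| Parameterization | $c(\sigma)$ | Limit of $\rho_s$ | FID |
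|---|---|---|---|
| Image; exact preconditioning | $0$ | $0$ | 9.13; 9.15 |
| EDM | $\sigma_{\rm data}^2/(\sigma_{\rm data}^2+\sigma^2)$ | $\sigma_{\rm data}$ | 52.28 |
| Velocity; additive shortcut | $1/(1+\sigma)$ | $(1+2\eta)^{-1/2}$ | 177.20; 181.09 |
| Noise | $1$ | $\infty$ | 412.11 |

**Narrow image predictors lose more than their projection error.** Chen & Zhou (2026, Section 8.2) study an image predictor whose width is half its token dimension. Replacing the unwritable components of real data by the sampler's nearly constant values gives FID 5.23. Actual samples give FID 32.54.

By Theorem 1, an optimal network with $R=W_0$ would generate the projected data. By Theorem 6, a gap can remain with separately trained input and output layers even when the body is optimal. Limited capacity may also explain the measured gap. Training with $\operatorname{row}A\subseteq\operatorname{col}H$ would help distinguish these explanations.

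## 5 Conclusion

The position of the read space relative to the write space decides whether denoising accuracy guarantees generation accuracy. Several limits of the analysis remain.

Theorem 4 gives no rate, and collapse may be slow when the unwritten signal is small. When neither space contains the other, the theorem does not exclude a sampler that never converges. Theorem 6 uses a constructed distribution, likelihood weighting, and DDPM, so it does not measure the effect on natural images.

Our mismatch also comes from a rank-deficient output layer, whereas JiT's bottleneck ablation has $d_h=d_p$. Whether a finite body creates a similar mismatch in that experiment is open.

## Appendix A Proofs

### A.1 Two facts about the samplers

**Lemma 1 (Averaging formula).** Every solution of (3) satisfies

$$\widehat Y_s=e^{-\kappa s}\widehat Y_0+\int_0^s\kappa e^{-\kappa(s-t)}D_{\sigma_t}(\widehat Y_t)\,dt+G_s,$$

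where $\mathbb E|G_s|^2\le d\sigma_s^2$ and $G_s\to0$ almost surely. For any square-integrable initial state, it follows that:

- If $D$ takes values in $W$, then $\|\widehat Y_s-\Pi\widehat Y_s\|_2\le Ce^{-s}$.
- If $D$ is bounded, then $\widehat Y$ is bounded almost surely and in $L^2$.
- If $D$ is bounded and $D_{\sigma_s}(\widehat Y_s)$ converges in $L^2$, then $\widehat Y_s$ has the same limit.

*Proof.* The martingale $\beta_s=\sqrt{2\eta}\int_0^s\sigma_t\,dB_t$ is bounded in $L^2$, so it converges almost surely and in $L^2$. Variation of constants gives the formula with

$$G_s=\int_0^se^{-\kappa(s-t)}d\beta_t=\beta_s-\int_0^s\kappa e^{-\kappa(s-t)}\beta_t\,dt\longrightarrow0.$$

The Itô isometry gives $\mathbb E|G_s|^2=d\sigma_s^2(1-e^{-2\eta s})$. The three consequences follow from the formula, using for the first that $QD$ is constant. ∎

The next lemma is a standard information-theoretic bound; see Reeves & Pfister (2025). We include the proof for our grid. It uses the identity

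$$2I(X;Y_N)=\int_0^\Gamma\operatorname{mmse}(\gamma)\,d\gamma,$$

where $\operatorname{mmse}(\gamma)$ is the Bayes risk at $\sigma=\gamma^{-1/2}$ (Guo et al., 2005).

**Lemma 2 (Relative entropy of DDPM).** Let $D^B$ be the Bayes denoiser of a bounded vector $X$, and let $T_k^\circ=\gamma_kX+B_{\gamma_k}$ for $k\le N$. Then

$$L(D^B)\le2I(X;Y_N)+\Delta\operatorname{tr}\operatorname{Cov}X,$$

$$2\operatorname{KL}(\operatorname{law}T^\circ\,\|\,\operatorname{law}T)\le\|D-D^B\|_\Delta^2+\Delta\operatorname{tr}\operatorname{Cov}X.$$

*Proof.* The quantity $L(D^B)$ is a left Riemann sum of the nonincreasing function $\operatorname{mmse}$. It exceeds the integral by at most $\Delta\operatorname{mmse}(0)$, which proves the first bound.

Given $X$, the increments of $T^\circ$ are independent $\mathcal N(\Delta X,\Delta I)$ vectors. The chain rule gives

$$\tfrac12L(D)=\mathbb E\operatorname{KL}(\operatorname{law}(T^\circ\mid X)\,\|\,\operatorname{law}T)=I(X;T^\circ)+\operatorname{KL}(\operatorname{law}T^\circ\,\|\,\operatorname{law}T).$$

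The endpoint $T_N^\circ$ is sufficient for $X$, so $I(X;T^\circ)=I(X;Y_N)$. Substitute $L(D)=L(D^B)+\|D-D^B\|_\Delta^2$ and apply the first bound. ∎

### A.2 Matched networks

#### A.2.1 Proof of Theorem 1

**Part (a).** Matching gives $P\Pi x=Px$, so $PD^*_\sigma(y)=\mathbb E[PX\mid PY_\sigma=Py]$. Thus $P\widehat Y$ solves (3) within $R$, with the Bayes denoiser for $PX$.

First initialize with the law of $PX+\sigma_0\varepsilon$. Let $p_s$ be the density of $PY_{\sigma_s}$ on $R$. It satisfies $\partial_sp_s=-\sigma_s^2\operatorname{div}\nabla p_s$, and the drift of $P\widehat Y$ is $\kappa\sigma_s^2\nabla\log p_s$. Hence $p_s$ solves the Fokker–Planck equation of the sampler. The drift is Lipschitz on finite time intervals, so uniqueness shows that $P\widehat Y_s$ has density $p_s$.

It follows that

$$\|PD^*_{\sigma_s}(\widehat Y_s)-P\widehat Y_s\|_2=\sigma_s\|\mathbb E[P\varepsilon\mid PY_{\sigma_s}]\|_2\le\sigma_s\sqrt d.$$

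This is integrable in $s$. Therefore $P\widehat Y_s$ converges in $L^2$ to a vector $\Xi$ with the law of $PX$.

Write $g(u)=\mathbb E[X\mid PX=u]$ and $g_\sigma(u)=\mathbb E[X\mid PY_\sigma=u]$. Given $\delta>0$, choose a bounded Lipschitz $f$ with $\|f(PX)-g(PX)\|_2\le\delta$. Since $g_\sigma(PY_\sigma)=\mathbb E[g(PX)\mid PY_\sigma]$, Jensen's inequality gives

$$\|g_\sigma(PY_\sigma)-f(PY_\sigma)\|_2\le\delta+\operatorname{Lip}(f)\,\sigma\sqrt d.$$

The left side depends only on the law of $PY_\sigma$, so the same bound holds at $P\widehat Y_s$. Also $f(P\widehat Y_s)\to f(\Xi)$ in $L^2$. Thus

$$\limsup_{s\to\infty}\|g_{\sigma_s}(P\widehat Y_s)-g(\Xi)\|_2\le2\delta.$$

As $\delta$ is arbitrary, $D^*_{\sigma_s}(\widehat Y_s)\to\Pi g(\Xi)$ in $L^2$. By Lemma 1, $\widehat Y_s$ has the same limit, whose law is that of $X^\circ$. The same argument applied to $PY_\sigma\to PX$ shows that $D_\sigma^*(Y_\sigma)\to X^\circ$.

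The two initial laws have positive densities, so the resulting path laws are equivalent. Convergence in probability therefore transfers to the Gaussian initialization. By convexity, the relative entropy of our initial law from the Gaussian one is at most $\mathbb E|PX|^2/(2\sigma_0^2)$. Pinsker's inequality and data processing give the total variation bound. All limit laws lie in the fixed compact set $\Pi(\operatorname{conv}S)$, so convergence in total variation implies convergence in $\mathcal W_2$.

**Part (b).** Choose a unit vector $n\perp W_0$ with $Pn\ne0$. Choose a unit vector $w\in W_0$, with its sign fixed so that $\langle Pw,n\rangle\ge0$. Put $a=w+\theta n$, where $\theta=\sqrt{3\delta}$. Then $\langle Pa,n\rangle>0$, so $Pa\ne0$ and

$$q:=\frac{\langle Pa,w\rangle}{|Pa|^2}=1-\theta\frac{\langle Pa,n\rangle}{|Pa|^2}<1.$$

Take $X=x_0+ta$, with $x_0\in W$ and $t$ uniform on $[-1,1]$. Its total variance is at least $1/3$. Since $PX$ determines $t$, we have $X^\circ=x_0+tw$ and $\ell=\delta$.

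Put $z(y)=\langle Pa,y-x_0\rangle/|Pa|^2$. Then $D_\sigma^*(y)=x_0+m_\sigma(z(y))w$, where $m_\sigma(z)$ is the mean of $\mathcal N(z,\sigma^2/|Pa|^2)$ conditioned on $[-1,1]$. This mean lies between $0$ and $z$. For $z_s=z(\widehat Y_s)$, the drift is $\kappa(qm_{\sigma_s}(z_s)-z_s)$. Itô's formula gives

$$\frac d{ds}\mathbb Ez_s^2\le-2\kappa(1-q_+)\mathbb Ez_s^2+\frac{2\eta\sigma_s^2}{|Pa|^2}.$$

Hence $z_s\to0$ and $D^*_{\sigma_s}(\widehat Y_s)\to x_0$ in $L^2$. Lemma 1 completes the proof. ∎

#### A.2.2 Proof of Corollary 2

By Lemma 1, every limit law is supported on $W$. Its squared distance from $\mu$ is at least $\mathbb E\operatorname{dist}(X,W)^2$. By the optimality of principal components, this is at least $M\sum_{j>d_h}\lambda_j$. For the stated choice, $R=W_0$ and $X^\circ=\Pi X$, so Theorem 1(a) gives equality.

For part (b), we use Theorem 3.1 of Barański et al. (2020). It implies that if a Borel probability measure is carried by a set of zero $r$-dimensional Hausdorff measure, then almost every linear map to $\mathbb R^r$ is injective on a Borel set of full measure. Apply this to $\bar\mu$. Each $X_m$ is then a measurable function of $AX_m$. Since $\Pi$ is the identity, $X^\circ=X$, and Theorem 1(a) applies. ∎

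#### A.2.3 Proof of Theorem 3

The process $PT$ is a DDPM sampler on $R$ with denoiser $PD$. Lemma 2 and Pinsker's inequality bound its total variation distance from $PT^\circ$ by the stated quantity. The output can be written as

$$\widehat X=\frac{PT_N}\Gamma+\frac1N\sum_{k<N}(I-P)D_k(PT_k/\gamma_k)+\frac{(I-P)\xi}{\sqrt\Gamma},$$

where $\xi$ is standard Gaussian and independent of $PT$.

Define $\widetilde X$ by substituting $PT^\circ$ for $PT$, with $\xi$ independent of $(X,T^\circ)$. Data processing proves the first bound. Orthogonality, independence of $\xi$, and Jensen's inequality give

$$\mathbb E|\widetilde X-X|^2\le\frac d\Gamma+\frac1N\sum_{k<N}\mathbb E|D_k(Y_k)-X|^2=\frac{d+L(D)}\Gamma.$$

In a matched class, $e^2=\|P(D-D^*)\|_\Delta^2\le L(D)-L(D^*)$. ∎

### A.3 Collapse

#### A.3.1 Proof of Theorem 4

Assumption 1 holds in both parts. We first show that the posterior variance of $\Pi X$ is integrable along the sampling path. We then use a potential function to show that any point near which the path rests belongs to $\mathcal C$.

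Let

$$\nu_s(dx)\propto\exp\big(-|P(\widehat Y_s-x)|^2/(2\sigma_s^2)\big)\,\mu(dx).$$

Write $m_s$ for its mean, so that $D^*_{\sigma_s}(\widehat Y_s)=\Pi m_s$. For a probability measure $\nu$ on $S$ with mean $m$, define

$$K(\nu)=\frac12\iint\langle P(x-x'),\Pi x-\Pi x'\rangle\,\nu(dx)\nu(dx').$$

Assumption 1 and expansion about the mean give, for every $y$,

$$K(\nu)\ge c_0\int|\Pi x-\Pi m|^2\,d\nu,\tag{5}$$

$$\int\langle P(x-y),\Pi x-y\rangle\,d\nu=\langle P(m-y),\Pi m-y\rangle+K(\nu).\tag{6}$$

**Step 1: volume bounds the posterior variance.** By Bayes' formula, the Jacobian of $D^*_{\sigma_s}$ at $\widehat Y_s$ is $(I-Q)\operatorname{Cov}(\nu_s)P/\sigma_s^2$. The drift in (3) therefore has divergence $\kappa(K(\nu_s)/\sigma_s^2-d)$.

Condition on the Brownian path. The noise is additive, and the spatial derivative of the drift is bounded on finite time intervals. Hence $\widehat Y_0\mapsto\widehat Y_s$ is a $C^1$ diffeomorphism. By Liouville's formula, its log-determinant is the integral of the divergence. Writing $\operatorname{Ent}$ for differential entropy, we obtain

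$$\operatorname{Ent}(\widehat Y_s)\ge\operatorname{Ent}(\widehat Y_s\mid B)=\operatorname{Ent}(\widehat Y_0)+\kappa\int_0^s\Big(\frac{\mathbb EK(\nu_t)}{\sigma_t^2}-d\Big)dt.$$

The left side is bounded above uniformly in $s$, because $\widehat Y$ is bounded in $L^2$. Since $K\ge0$, for each integer $j\ge0$ we have

$$\int_j^{j+1}\mathbb EK(\nu_t)\,dt\le\sigma_0^2e^{-2j}\{(j+1)d+C\}.$$

Summing over $j$ yields

$$\int_0^\infty K(\nu_s)\,ds<\infty\quad\text{almost surely}.\tag{7}$$

**Step 2: a potential function.** Define

$$\psi(y,\sigma)=-\sigma^2\log\int e^{-|P(y-x)|^2/(2\sigma^2)}\mu(dx)\ge0.$$

At $(\widehat Y_s,\sigma_s)$, its gradient is $P(\widehat Y_s-m_s)$ and its Hessian is $P-P\operatorname{Cov}(\nu_s)P/\sigma_s^2\preceq I$. It is nondecreasing in $\sigma$, because $e^{-\psi}$ is the power mean of order $\sigma^{-2}$ of $e^{-|P(y-x)|^2/2}$ under $\mu$.

Put $\psi_s=\psi(\widehat Y_s,\sigma_s)$ and $F_s=\langle P(m_s-\widehat Y_s),\Pi m_s-\widehat Y_s\rangle$. For $s<s'$, Itô's formula gives

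$$\kappa\int_s^{s'}F_t\,dt\le\psi_s-\psi_{s'}+\eta d\int_s^{s'}\sigma_t^2\,dt+\mathcal M_{s'}-\mathcal M_s.\tag{8}$$

Here $\mathcal M_s=\int_0^s\langle P(\widehat Y_t-m_t),d\beta_t\rangle$ is a martingale bounded in $L^2$.

**Step 3: resting points belong to $\mathcal C$.** Fix a path on which (7) holds and both $\beta$ and $\mathcal M$ converge. Suppose there are a point $y$ and intervals $I_j=[s_j,s_j+1]$, with $s_j\to\infty$, such that

$$\sup_{s\in I_j}|\widehat Y_s-y|\longrightarrow0.\tag{9}$$

We claim that $y\in\mathcal C$. Pass to a subsequence along which $\int_{I_j}\nu_s\,ds$ converges weakly to a probability measure $\bar\nu$ on $S$.

Let $r_*=\min_{x\in S}|P(x-y)|$, and fix $\theta>0$. The ball of radius $\theta$ about a minimizer has $\mu$-mass $q_\theta>0$. Whenever $|\widehat Y_s-y|\le\theta$, we have

$$\nu_s\{x:|P(x-y)|>r_*+4\theta\}\le q_\theta^{-1}\exp\Big(-\frac{(r_*+3\theta)^2-(r_*+2\theta)^2}{2\sigma_s^2}\Big),$$

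$$\tfrac12(r_*-\theta)_+^2\le\psi_s\le\tfrac12(r_*+2\theta)^2-\sigma_s^2\log q_\theta.$$

Let $j\to\infty$ and then $\theta\to0$. The first bound shows that $\bar\nu$ is supported on the minimizers of $|P(x-y)|$. The second shows that $\psi_s\to r_*^2/2$ uniformly on $I_j$. By (8),

$$\limsup_j\int_{I_j}F_s\,ds\le0.$$

Integrating (3) over $I_j$ and using (9) gives $\int\Pi x\,d\bar\nu=y$. Equations (6), (7), and (9) then give

$$\lim_j\int_{I_j}F_s\,ds=\int\langle P(x-y),\Pi x-y\rangle\,d\bar\nu=K(\bar\nu).$$

Thus $K(\bar\nu)\le0$, and (5) forces $\Pi x=y$ on the support of $\bar\nu$. Any point of that support witnesses $y\in\mathcal C$.

**Step 4: proof of (b).** A convergent path satisfies (9) at its limit.

Suppose instead that $\widehat Y_s\to\widehat Y_\infty$ in probability. Then $\int_j^{j+1}\min(1,|\widehat Y_s-\widehat Y_\infty|)\,ds$ tends to zero in mean, and hence almost surely along a subsequence. Almost every path is uniformly continuous, since its drift is bounded and $\beta$ converges. Therefore (9) holds along that subsequence with $y=\widehat Y_\infty$.

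**Step 5: proof of (a).** When $W_0\subseteq R$,

$$F_s=|\Pi m_s-\Pi\widehat Y_s|^2-\langle P(m_s-\widehat Y_s),\widehat Y_s-\Pi\widehat Y_s\rangle.$$

By Lemma 1, the last term has expected absolute value $O(e^{-s})$. Take expectations in (8) from time zero, and use $\psi\ge0$ and $\mathbb E\psi_0<\infty$. This shows that $\mathbb E|\Pi m_s-\Pi\widehat Y_s|^2$ is integrable in $s$. A second use of Lemma 1 gives

$$\int_0^\infty|\Pi m_s-\widehat Y_s|^2\,ds<\infty\quad\text{almost surely}.$$

By Cauchy–Schwarz and the convergence of $\beta$, the oscillation of $\widehat Y$ on $[s,s+1]$ tends to zero. Every limit point therefore satisfies (9). Boundedness follows from Lemma 1. ∎

#### A.3.2 Proof of Corollary 5

**Part (a).** For each direction $W_0$, the set $QS$ is Lebesgue null in $W_0^\perp$. Thus almost every $W$ misses $S$.

Let $\mathcal P$ be the set of pairs $(y,x)$ such that $x$ is a nearest point of $S$ to $y$ and $x\ne y$. Adding the two nearest-point inequalities shows that any two such pairs satisfy $\langle y-y',x-x'\rangle\ge0$. Hence

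$$|y-y'|^2+|x-x'|^2\le|(y+x)-(y'+x')|^2.$$

So $\mathcal P$ is a Lipschitz image of a subset of $\mathbb R^d$. This is Minty's parametrization.

Consider the triples $(y,x,W)$ with $(y,x)\in\mathcal P$, $y\in W$, and $x-y\perp W_0$. For each pair, the admissible $W$ form a Grassmannian of dimension $w(d-1-w)$, which depends smoothly on the pair. The triples are therefore covered by countably many Lipschitz images of bounded subsets of $\mathbb R^n$, where

$$n=d+w(d-1-w)=(w+1)(d-w).$$

This is also the dimension of the manifold of affine $w$-planes. By the area formula, almost every $W$ occurs in only finitely many triples from each piece.

If such a $W$ also misses $S$, every point of $\mathcal C$ yields a triple, so $\mathcal C$ is countable. The limit set of a bounded continuous path is nonempty and connected. By Theorem 4(a), it is a single point of $\mathcal C$.

**Part (b).** Translate $W$ by $v\in W_0^\perp$, and let $\Pi$ still denote the original projection. In a local chart $x(t)$ of the $k$-dimensional manifold $S$, a point contributing to $\mathcal C$ satisfies the first-order conditions

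$$\Phi_i(t,v):=\langle P\partial_ix,\ x-\Pi x-v\rangle=0,\qquad i=1,\dots,k.$$

The derivative of $\Phi$ in $v$ has rows $-QP\partial_ix$, so it has rank $k$. Thus $\{\Phi=0\}$ is a $C^1$ manifold of dimension $\dim W_0^\perp$.

Apply Sard's theorem to its projection onto $v$. For almost every $v$, all zeros of $\Phi(\cdot,v)$ are nondegenerate and hence isolated. Finitely many charts cover $S$, and the zeros form a closed subset of $S$. There are therefore finitely many.

**Part (c).** Every point contributing to $\mathcal C$ is a critical point of $|x-\Pi x|^2$ on $S$. This function is analytic and nonconstant. Its critical set is therefore the zero set of a nonzero analytic function, and has dimension at most $k-1$. Projection does not increase dimension. ∎

### A.4 Proof of Theorem 6

Let $\delta=o(\pi)$ be the training tolerance. Throughout, $M$ is large, and $c,C>0$ are absolute constants. Superscripts $U$ and $V$ select channels.

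#### A.4.1 Near-minimizers without a bottleneck

The Bayes denoiser is $D^B=(\widehat U,Z,\widehat V)$, where $\widehat U=\mathbb E[U\mid Y]$ and $\widehat V=\mathbb E[V\mid Y]$. Set

$$D^\circ=(\widehat U,Z,0).$$

This denoiser reads channels $U,V$ and writes channels $U,Z$, so it belongs to $\mathcal F_2$. Its excess risk is $\mathbb E|\widehat V|^2\le\tau M$ at every noise level. We show that it minimizes $L$ over $\mathcal F_2$ and that every near-minimizer is close to it.

Put $a_U=\|\widehat U\|_\Delta^2$ and $a_V=\|\widehat V\|_\Delta^2$. Comparison with linear estimation gives $\mathbb E\widehat U_m^2\ge\gamma/(1+\gamma)$ at inverse noise variance $\gamma$. Hence

$$a_U\ge M\Gamma/2,\qquad a_V\le\tau M\Gamma\le M\Gamma/4.$$

All output patches of any $D\in\mathcal F_2$ lie in one plane $\{x:\langle n,x\rangle=t\}$, with $|n|=1$ and $n_V\ge0$. Let $\Pi$ project each patch onto this plane. The data law is invariant under $U\mapsto-U$ and under $V\mapsto-V$, and $\sum_mZ_m=0$. All cross terms therefore vanish in

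$$\|\Pi D^B-D^B\|_\Delta^2=n_U^2a_U+n_V^2a_V+(n_Z^2+t^2)M\Gamma.$$

By Pythagoras,

$$\begin{aligned}L(D)-L(D^\circ)&=\|D-\Pi D^B\|_\Delta^2+\|\Pi D^B-D^B\|_\Delta^2-a_V\\&\ge\|D-\Pi D^B\|_\Delta^2+\tfrac14(n_U^2+n_Z^2+t^2)M\Gamma.\end{aligned}$$

In particular, $D^\circ$ is a minimizer.

The patches of $D^B$ are bounded, and $|n-(0,0,1)|^2\le2(n_U^2+n_Z^2)$. Thus $\|\Pi D^B-D^\circ\|_\Delta^2\le C(n_U^2+n_Z^2+t^2)M\Gamma$. Combining these bounds gives

$$\|D^{(2)}-D^\circ\|_\Delta^2\le C\delta.\tag{10}$$

#### A.4.2 These networks generate only drawings

Let $\mathbb E_0$ and $\|\cdot\|_{\Delta,0}$ refer to data conditioned on $J=0$. Let $m_j$ be the scalar Bayes denoiser for one intensity given $J=j$. The Bayes denoiser for drawings is $D^{\rm dr}=(m_0,Z,0)$, applied patchwise. With $p=\Pr(J=1\mid Y)$,

$$\widehat U_m-m_0(Y_m^U)=p\,\{m_1(Y_m^U)-m_0(Y_m^U)\}.\tag{11}$$

The other channels of $D^\circ$ and $D^{\rm dr}$ agree exactly. We bound the second factor in (11) at high noise and the first factor afterward.

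**Levels with $\gamma\le M^{-1/3}$.** In terms of $z=\gamma Y_m^U$,

$$m_j=\frac{\mathbb E[U_me^{zU_m-\gamma U_m^2/2}\mid J=j]}{\mathbb E[e^{zU_m-\gamma U_m^2/2}\mid J=j]},$$

where $z$ is held fixed in the expectations. This function is odd in $z$, and its $z$-derivative at $(z,\gamma)=(0,0)$ equals $1$ for both types. Its derivatives are constant multiples of joint cumulants of the bounded variables $U_m$ and $U_m^2$ under a tilted law. In particular, $\partial_z^3m_j$ and $\partial_z\partial_\gamma m_j$ are uniformly bounded. Taylor's theorem gives

$$|m_j-z|\le C(|z|^3+\gamma|z|).$$

Since $z=\gamma U_m+\sqrt\gamma\,\xi$ with $\xi$ standard Gaussian, $\mathbb E_0(m_1-m_0)^2\le C\gamma^3$. These levels contribute at most $CM(M^{-1/3})^4=CM^{-1/3}$ to $\|D^\circ-D^{\rm dr}\|_{\Delta,0}^2$.

**Levels with $\gamma>M^{-1/3}$.** Let $\Lambda$ be the likelihood ratio of $Y$ under $J=1$ against $J=0$. Then

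$$p^2\le\min(1,\Lambda/\pi)\le\sqrt{\Lambda/\pi}.$$

The Hellinger affinity $\mathbb E_0\sqrt\Lambda$ is a product over coordinates, and each factor is at most one.

A rescaled grain coordinate has law $\mathcal N(0,1)$ for a drawing. For a photograph, it has law $\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$, where $\theta^2=\tau\gamma\le1$. The expectations of $\cos$ under these laws differ by $e^{-1/2}(1-\cos\theta)$. Their total variation distance is therefore at least $c\theta^2$.

Affinity is at most $\sqrt{1-\operatorname{TV}^2}$, so

$$\mathbb E_0p^2\le\pi^{-1/2}e^{-cM\tau^2\gamma^2}\le M^{1/2}e^{-cM^{1/12}}.$$

These levels contribute at most $C\Gamma M^{3/2}e^{-cM^{1/12}}=o(1)$.

**Conclusion of part (a).** We have shown that $\|D^\circ-D^{\rm dr}\|_{\Delta,0}=o(1)$. Drawings have probability $\pi$, so (10) gives $\|D^{(2)}-D^\circ\|_{\Delta,0}^2\le C\delta/\pi=o(1)$.

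Apply Lemma 2 with drawings as the data. Their total variance is $M$, and $\Delta M=o(1)$. This proves the total variation claim.

After clipping, an $o(1)$ change in total variation changes $\mathcal W_2^2/M$ by $o(1)$. The same holds for added noise of variance $1/\Gamma$. It remains to compare the law of drawings with $\mu$. Every coupling costs at least

$$\sum_m\mathbb E(|U_m|-1)^2=M(1-\pi)(2-\sqrt3).$$

The map $(U,Z,V)\mapsto(\operatorname{sign}U,Z,0)$ produces the law of drawings and attains this cost up to $\tau M$. This proves (a).

#### A.4.3 Near-minimizers with a bottleneck

Choose a unit vector $a\in\mathbb R^3$ whose span contains the row of the embedding of $D^{(1)}$. Let $P$ project each patch onto $a$, and let $\alpha$ be the square of the $U$-coordinate of $a$. Put $G=\mathbb E[X\mid PY]$ and $v=\|G^V\|_\Delta^2$.

We show that training forces $\alpha$ close to one, and then that $D^{(1)}$ is close to $G$.

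**Little grain can be predicted.** Revealing $U$ and $J$ can only increase the second moment of the posterior mean of $V_m$. With this information, the posterior mean is zero for a drawing. For a photograph, it is distributed up to sign as $\sqrt\tau\tanh(\theta^2+\theta\xi)$, where $\theta^2\le\tau(1-\alpha)\gamma\le1$. Its second moment is at most $2\tau\theta^2$. Summing over the grid gives

$$v\le M\tau^2\Gamma^2(1-\alpha).\tag{12}$$

**Tilting the embedding costs intensity accuracy.** Let $\varphi(\gamma)$ be the Bayes risk for $U_1$ given $J$ and $\sqrt\gamma\,U_1+\xi$. In a scalar Gaussian channel, the derivative of this risk is minus the expected squared posterior variance (Guo et al., 2011). Hence $\varphi'\le-\varphi^2\le-c$ on $[0,1]$, uniformly in $\pi$.

Revealing $J$ and $V$ reduces estimation of $U$ from $PY$ to independent scalar channels at inverse noise variance $\alpha\gamma$. The intensity part of $L(G)$ is therefore at least

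$$M\int_0^\Gamma\varphi(\alpha\gamma)\,d\gamma\ge M\int_0^\Gamma\varphi(\gamma)\,d\gamma+cM(1-\alpha).$$

Its grain part equals $\Gamma\,\mathbb E|V|^2-v$.

For comparison, let $D'=(\mathbb E[U\mid Y^U],Z,0)\in\mathcal F_1$. Conditioning on $J$ lowers $I(U;Y_N^U)$ by at most $\log2$. Lemma 2 thus gives

$$L(D')\le M\int_0^\Gamma\varphi(\gamma)\,d\gamma+2\log2+\Delta M+\Gamma\,\mathbb E|V|^2.\tag{13}$$

Since $L(G)\le L(D^{(1)})\le L(D')+\delta$, these bounds imply

$$M(1-\alpha)(c-\tau^2\Gamma^2)\le2\log2+\Delta M+\delta.$$

Now $\tau\Gamma\to0$, so $M(1-\alpha)=O(1)$. By (12), $v=o(1)$.

**Conclusion of part (b).** The network $(G^U,Z,0)$ also belongs to $\mathcal F_1$, and its loss is $L(G)+v$. Therefore

$$\|D^{(1)}-G\|_\Delta^2=L(D^{(1)})-L(G)\le v+\delta=o(1).$$

Theorem 3 applies with $e=o(1)$ and $\Delta\operatorname{tr}\operatorname{Cov}X=o(1)$. Since $\varphi(\gamma)\le1/(1+\gamma)$, equation (13) gives

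$$\frac{L(D^{(1)})+3M}{M\Gamma}\le\frac{\log(1+\Gamma)+3}\Gamma+\tau+o(1)=o(1).$$

The output is thus within $o(1)$ in total variation of a vector $\widetilde X$ with $\mathbb E|\widetilde X-X|^2=o(M)$. Clipping cannot increase the distance to $X$. Hence $\operatorname{err}(D^{(1)})=o(1)$. ∎

### A.5 Proof of Theorem 7

The process $P\widehat Y$ solves a closed equation, so it is a function of $(P\widehat Y_0,PB)$. The process $(I-P)\widehat Y$ solves a linear equation with coefficient $-\kappa(1-c(\sigma_s))$. It is forced by $\kappa(I-P)f_{\sigma_s}(P\widehat Y_s)$ and by the noise $(I-P)B$.

Variation of constants splits $\widehat Y_s$ into a function of $(P\widehat Y_0,PB)$ and a linear function of $((I-P)\widehat Y_0,(I-P)B)$. These two terms are independent. The second is centered Gaussian, and the Itô isometry gives its covariance $\rho_s^2(I-P)$.

Diagonalize the restriction of $\operatorname{Cov}X$ to $R^\perp$. Its eigenvalues $\lambda_j'$ satisfy $\lambda_j'\le\lambda_j(\operatorname{Cov}X)$ by interlacing. Along each eigenvector, $\widehat Y_s$ has standard deviation at least $\rho_s$. Under any coupling, that coordinate contributes at least $(\rho_s-\sqrt{\lambda_j'})_+^2$ to the squared error. Summation proves the bound.

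For Table 1, $c=0$ gives $\rho_s=\sigma_s$, and $c=1$ gives $\rho_\infty^2=(1+\eta)\sigma_0^2$. For EDM and velocity prediction, respectively,

$$E(0,t)=(1+t^2/\sigma_{\rm data}^2)^{-\kappa},\qquad E(0,t)=(1+t)^{-2\kappa}.$$

If $\eta=0$, the term $\sigma_0^2E(0,\sigma_0)$ tends to $\sigma_{\rm data}^2$ and $1$, respectively. If $\eta>0$, that term tends to zero, while $2\eta\int_0^\infty tE(0,t)\,dt$ equals $\sigma_{\rm data}^2$ and $1/(1+2\eta)$. ∎

## Appendix B Related literature

**Prediction targets and denoising floors.** The model of a linear bottleneck followed by unrestricted computation comes from Kang et al. (2026); Kim (2026) studies it as well. Endo & Kobayashi (2026) bound the input amplification that each target requires. Zheng et al. (2025) and Chen & Zhou (2026) derive output-rank floors, and the lower bound in Corollary 2(a) uses their principal-component argument. Chen & Zhou also note that, outside the output subspace, velocity prediction retains the initial noise while image prediction is nearly constant. Theorem 7 gives the corresponding calculation for input bottlenecks, general skips, and stochastic samplers. Liang et al. (2026) give experimental evidence for the role of the patch spectrum. To our knowledge, the read–write criterion and the consequences of a mismatch in Theorems 4 and 6 are new.

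**Sampling with restricted denoisers.** Subspace and truncated samplers run diffusion explicitly on retained coordinates (Jing et al., 2022; Karimian et al., 2026). Theorem 1(a) shows that matched image prediction does so implicitly. Levine & Weiss (2026) relate bottleneck size to the dimension of the generated set. George & Macris (2026) study how rank constraints affect overfitting. The benefit in Theorem 6 occurs at the population level, where there is no overfitting.

Montanari & Vu (2025) show, under computational hardness assumptions, that near-optimal efficient denoisers can sample incorrectly. They also use the idea that optimal behavior on a null component can trap the sampler. Theorem 6 uses a related trap, but it is unconditional and covers every near-minimizer without a Lipschitz restriction.

**Denoisers as projections.** The view of low-noise denoising as projection onto the data support appears in Permenter & Yuan (2024) and Leong & Traonmilin (2025). Rochman-Sharabi & Louppe (2026) remark that their constrained sampling kernel collapses to fixed points if renoising is omitted. With $R=\mathbb R^d$, our sampler resembles replacement-based inpainting (Song et al., 2021), with all unwritten detail set to zero. Theorem 4 treats arbitrary bounded data, includes stochastic samplers, and excludes limits that average several competing predictions.
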